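\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{deff}{Definition}[section]

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dQ}{\mathbb{Q}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\wh}{\widehat}
\newcommand{\vp}{\varphi}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title[One proof for the three Ornstein-Uhlenbeck regimes]
{Large deviations for the Ornstein-Uhlenbeck process: one proof for the three regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the large deviation principle for the maximum likelihood
estimator of the Ornstein-Uhlenbeck drift. A single argument covers stable, unstable
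and explosive processes. It rests on two explicit likelihood ratios, and it needs
no limiting cumulant generating function, no Legendre transform and no
G\"artner-Ellis theorem. It also proves the joint large deviation results of Bercu and
Richou for the endpoint and the energy, and it identifies the exact joint rate
function in the explosive case. Their concentration inequalities are recovered
with a better constant.
\end{abstract}

\maketitle

\section{INTRODUCTION}

Let $\theta$ be a real number, let $(B_t)$ be a standard Brownian motion, and let
$(X_t)$ be the Ornstein-Uhlenbeck process
\begin{equation}
\label{OU}
dX_t=\theta X_t\,dt+dB_t,\qquad X_0=0,\qquad 0\leq t\leq T.
\end{equation}
The cases $\theta<0$, $\theta=0$ and $\theta>0$ are called stable, unstable and
explosive. In terms of the energy $S_T=\int_0^TX_t^2\,dt$, which is almost surely
positive, the maximum likelihood estimator of $\theta$ is
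\begin{equation}
\label{MLE}
\wh\theta_T=\frac{X_T^2-T}{2S_T}=f(V_T),
\end{equation}
where
$$
V_T=\Bigl(\frac{X_T}{\sqrt T},\frac{S_T}{T}\Bigr)
\qquad\text{and}\qquad
f(x,y)=\frac{x^2-1}{2y}\quad\text{for } y>0.
$$
This note proves the large deviation principle (LDP) for $(\wh\theta_T)$ directly
from Girsanov's formula, for all values of $\theta$ at once.

\medskip
The stable case is due to Florens-Landais and Pham \cite{FP99}, and the other two
to Bercu, Coutin and Savy \cite{BCS12}, who also obtained sharp expansions.
Both works study $X_T^2-T-2cS_T$. Its limiting cumulant generating
function need not be steep, and this forces a delicate choice of a tilting
parameter depending on $T$.

\medskip
The simplest proof we know is that of Bercu and Richou \cite{BR16}, which builds
on \cite{BR15}. They apply the G\"artner-Ellis theorem to $(V_T)$ and, when
$\theta<0$, conclude by contraction. When $\theta\geq0$, the couple is not
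exponentially tight, and when $\theta>0$ steepness fails again. They then
introduce a second cumulant generating function and go through six ranges of
thresholds, three of which need their own truncation and their own Chernoff bound.

\medskip
We replace these steps with two lemmas, neither of which depends on the sign of
$\theta$. First, any point $(x,y)$ with $y>0$ becomes the typical value of $V_T$
if one runs a stable process and gives it a deterministic push shortly before
time $T$. For an exponential push, the likelihood ratio is an explicit function
of $V_T$, and both large deviation bounds for the couple can be read off from it.
Second, the likelihood ratios of $\theta\pm\delta$ against $\theta$ show that
$(V_T)$ is always exponentially tight \emph{on the event}
$\{|\wh\theta_T-\theta|\geq\delta\}$. This is all the tightness needed to pass to
the estimator.

\medskip
Several ingredients are borrowed. The couple $V_T$, the one-variable minimization
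that yields the rate function of $(\wh\theta_T)$, and the H\"older argument for the
concentration inequalities (CI) come from \cite{BR16}. Obtaining upper bounds by
covering and lower bounds by a change of measure is Cram\'er's classical method,
see \cite{DZ98}. Supporting a nonconvex rate function by quadratic instead of
affine functions is the idea behind the Gaussian ensemble of \cite{CETT05}. Our
second lemma is a variant of the self-normalized inequalities of de la Pe\~na
\cite{DP99}. Finally, as we recall it, \cite{ZL20} combines local estimates with
exponential tightness for a time-inhomogeneous model; we have not been able to
consult that text.

\medskip
Section \ref{S-LDP} states the large deviation results and compares them with
\cite{BR16}, and Section \ref{S-CI} does the same for the CI. Appendix A recalls
Girsanov's formula. Appendices B and C contain the proofs.

\section{Large deviations.}
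\label{S-LDP}

\begin{deff}
Let $I:\dR^d\to[0,+\infty]$ be lower semicontinuous. A family $(Z_T)$ of random
vectors satisfies an LDP with speed $T$ and rate function $I$ if
\begin{align*}
\limsup_{T\to\infty}\frac1T\log\dP(Z_T\in F)&\leq-\inf_FI
\quad\text{for all closed }F,\\
\liminf_{T\to\infty}\frac1T\log\dP(Z_T\in G)&\geq-\inf_GI
\quad\text{for all open }G.
\end{align*}
The LDP is weak if the first bound is only required for compact $F$. The rate
function is good if all the sets $\{I\leq r\}$ are compact.
\end{deff}

\begin{thm}
\label{T-COUPLE}
For every $\theta\in\dR$, the family $(V_T)$ satisfies a weak LDP with speed $T$
and rate function
\begin{equation}
\label{RATEJ}
\cJ_\theta(x,y)=
\begin{cases}
\theta+\dfrac{(1+x^2-2\theta y)^2}{8y}&\text{if } y>0,\\[1ex]
+\infty&\text{if } y\leq0.
\end{cases}
\end{equation}
If $\theta<0$, the LDP is full and $\cJ_\theta$ is good.
\end{thm}

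\begin{thm}
\label{T-MLE}
Let $\theta\in\dR$ and $z_\theta=\min(\theta/3,-\theta)$. The family
$(\wh\theta_T)$ satisfies a full LDP with speed $T$ and good rate function
$I_\theta$, where $I_\theta(\theta)=0$ and, for $z\neq\theta$,
\begin{equation}
\label{RATEI}
I_\theta(z)=
\begin{cases}
-\dfrac{(z-\theta)^2}{4z}&\text{if } z<z_\theta,\\[1.5ex]
z+|z-\theta|&\text{if } z\geq z_\theta.
\end{cases}
\end{equation}
\end{thm}

\noindent
Both theorems are proved in Appendix B. To compare them with \cite{BR16}, expand the
square in \eqref{RATEJ}: for $y>0$,
$$
\cJ_\theta(x,y)=\frac{\theta(1-x^2+\theta y)}{2}+\frac{(1+x^2)^2}{8y}.
$$

\subsection{The stable case}
Here $z_\theta=\theta/3$ and the second line of \eqref{RATEI} equals $2z-\theta$.
We obtain Theorem 2.1 and Corollary 2.1 of \cite{BR16}.

\subsection{The unstable case}
Here $I_0(z)=-z/4$ for $z\leq0$ and $I_0(z)=2z$ for $z\geq0$. We obtain Theorem 2.2
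and Corollary 2.2 of \cite{BR16}. The joint rate function is called good there, but
that word has to be dropped: since $\cJ_0(0,y)=1/(8y)$, it has unbounded level sets.

\subsection{The explosive case}
Here $z_\theta=-\theta$, and the second line of \eqref{RATEI} equals $\theta$ on
$[-\theta,\theta)$ and $2z-\theta$ on $(\theta,\infty)$. This is Corollary 2.3 of
\cite{BR16}.

Theorem 2.3 of \cite{BR16} involves the set $\cF=\{0<2\theta y<1+x^2\}$ and the
function $\cI_\theta$ equal to $\cJ_\theta$ on $\cF\cup\{y\leq0\}$ and to $\theta$
elsewhere. It gives the upper bound $-\inf_K\cI_\theta$ for compact $K$ and the lower
bound $-\inf_{G\cap\cF}\cI_\theta$ for open $G$. Both follow from Theorem
\ref{T-COUPLE}, because $\cI_\theta\leq\cJ_\theta$ with equality on $\cF$. Theorem
\ref{T-COUPLE} shows in addition that the true rate is strictly larger than $\theta$
when $2\theta y>1+x^2$. Again, neither joint function is good, as both equal $\theta$
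along the parabola $2\theta y=1+x^2$.

\section{Concentration inequalities.}
\label{S-CI}

The lemma that provides tightness also gives a bound for each finite $T$.

\begin{thm}
\label{T-CI}
For all $\theta\in\dR$, $T>0$, $x>0$ and $\vp>|\theta|$,
\begin{equation}
\label{CI}
\dP(|\wh\theta_T-\theta|\geq x)\leq2\exp\Bigl(-\frac{x^2}{2}\cdot
\frac{(\vp+\theta)T+\log\bigl(2(\vp-\theta)/\vp\bigr)}{x^2+\vp^2-\theta^2}\Bigr).
\end{equation}
\end{thm}

Put $\vp=|\theta|(1+y)$ if $\theta\neq0$ and $\vp=y$ if $\theta=0$, where $y>0$. The
last fraction in \eqref{CI} becomes the function $h_T(y)$ of \cite[Theorem 3.1]{BR16}
with $\log4$ added to its numerator. Hence \eqref{CI} implies that theorem, and with
it its three corollaries.

\begin{cor}
\label{C-CI}
If $\theta\leq0$, then for all $T>0$ and $x>0$,
$$
\dP(|\wh\theta_T-\theta|\geq x)\leq2\exp\Bigl(-\frac{Tx^2}{4(x-\theta)}\Bigr).
$$
\end{cor}

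\appendix

\section{Girsanov's formula.}

From now on, $X$ is the coordinate process on $C([0,T])$ and $\dP_\theta$ is the law
of \eqref{OU}, so that $\dP_0$ is the Wiener measure. Beyond elementary It\^o
calculus, we only use the following special case of \cite[Theorem 7.7]{LS01}.

\begin{thm}[Girsanov]
\label{T-G}
Let $a\in\dR$, let $g$ be a deterministic continuous function on $[0,T]$, and set
$b_t=aX_t+g_t$. The law of the solution of $dX_t=b_t\,dt+dB_t$, $X_0=0$, is equivalent
to $\dP_0$, with density
$$
\exp\Bigl(\int_0^Tb_t\,dX_t-\frac12\int_0^Tb_t^2\,dt\Bigr).
$$
\end{thm}

\noindent
As $\int_0^TX_t\,dX_t=(X_T^2-T)/2$, the case $g=0$ reads
\begin{equation}
\label{LR}
\log\frac{d\dP_\theta}{d\dP_0}=\frac\theta2(X_T^2-T)-\frac{\theta^2}{2}S_T.
\end{equation}

\section{Proofs of the large deviation principles.}

For $u\in\dR$ and $\vp>0$, let $\dQ_T$ be the law of the solution of
$$
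dX_t=(g_t-\vp X_t)\,dt+dB_t,\qquad X_0=0,\qquad
g_t=2\vp u\sqrt T\,e^{\vp(t-T)},
$$
and define the polynomial
$$
\ell_{u,\vp}(x,y)=\theta+\frac{\vp-\theta}{2}(1+x^2)
-\frac{\vp^2-\theta^2}{2}\,y-\vp(x-u)^2.
$$

\begin{lem}
\label{L-PUSH}
With $\varepsilon_T=\vp u^2Te^{-2\vp T}$, we have
\begin{equation}
\label{DENS}
\frac{d\dQ_T}{d\dP_\theta}=\exp\bigl(T\ell_{u,\vp}(V_T)+\varepsilon_T\bigr).
\end{equation}
Moreover, under $\dQ_T$, the vector $V_T$ converges in probability to
$\bigl(u,(1+u^2)/(2\vp)\bigr)$ as $T\to\infty$.
\end{lem}

\begin{proof}
The push satisfies $g'=\vp g$, so that
$\int_0^Tg_t\,dX_t+\vp\int_0^Tg_tX_t\,dt=g_TX_T$. Theorem \ref{T-G} therefore gives
$$
\log\frac{d\dQ_T}{d\dP_0}
=g_TX_T-\frac12\int_0^Tg_t^2\,dt-\frac\vp2(X_T^2-T)-\frac{\vp^2}{2}S_T,
$$
where $g_T=2\vp u\sqrt T$ and $\frac12\int_0^Tg_t^2\,dt=\vp u^2T-\varepsilon_T$.
Subtracting \eqref{LR} yields \eqref{DENS}.

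Under $\dQ_T$ we have $X=m+Y$, where
$$
m_t=u\sqrt T\bigl(e^{\vp(t-T)}-e^{-\vp(t+T)}\bigr)
\qquad\text{and}\qquad
Y_t=\int_0^te^{-\vp(t-s)}\,dB_s.
$$
Since $\dE[Y_t^2]\leq1/(2\vp)$, we get $X_T/\sqrt T\to u$ in probability. The energy
splits into three terms. Direct integration gives
$T^{-1}\int_0^Tm_t^2\,dt\to u^2/(2\vp)$. The cross term $2\int_0^Tm_tY_t\,dt$ is
$O(\sqrt T)$ in $L^1$, because $\int_0^T|m_t|\,dt\leq|u|\sqrt T/\vp$. Finally, by
It\^o's formula,
$$
2\vp\int_0^TY_t^2\,dt-T=2\int_0^TY_t\,dB_t-Y_T^2,
$$
which is $O(\sqrt T)$ in $L^1$ by the It\^o isometry. Hence
$S_T/T\to(1+u^2)/(2\vp)$ in probability.
\end{proof}

\begin{lem}
\label{L-TIGHT}
Let $M_T=(\wh\theta_T-\theta)S_T$. For every $\delta>0$,
$$
\dE_\theta\Bigl[e^{\delta|M_T|/2}\,\ind_{\{|\wh\theta_T-\theta|\geq\delta\}}\Bigr]\leq2.
$$
\end{lem}

\begin{proof}
By \eqref{LR}, $d\dP_{\theta\pm\delta}/d\dP_\theta=\exp(\pm\delta M_T-\delta^2S_T/2)$.
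If $|\wh\theta_T-\theta|\geq\delta$, then $\delta S_T\leq|M_T|$, so one of these two
densities is at least $e^{\delta|M_T|/2}$. Their sum has expectation $2$.
\end{proof}

\subsection*{Proof of Theorem \ref{T-COUPLE}}
For $y>0$, expanding the squares shows that
\begin{equation}
\label{SQUARES}
\cJ_\theta(x,y)-\ell_{u,\vp}(x,y)=\vp(x-u)^2+\frac{(1+x^2-2\vp y)^2}{8y}.
\end{equation}
This is nonnegative, and it vanishes for $u=x$ and $\vp=(1+x^2)/(2y)$. For $y\leq0$,
we have $\ell_{x,\vp}(x,y)\to+\infty$ as $\vp\to\infty$. Thus
$$
\cJ_\theta=\sup_{u\in\dR,\ \vp>0}\ell_{u,\vp}\qquad\text{on }\dR^2.
$$
In particular, $\cJ_\theta$ is lower semicontinuous. It is nonnegative, by
\eqref{RATEJ} if $\theta\geq0$ and because $\ell_{0,-\theta}=0$ if $\theta<0$.

\smallskip
\emph{Upper bound.} By \eqref{DENS} and Markov's inequality, for every real $r$,
\begin{equation}
\label{MARKOV}
\dP_\theta\bigl(\ell_{u,\vp}(V_T)>r\bigr)\leq e^{-rT}.
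\end{equation}
Let $K$ be compact and $r<\inf_K\cJ_\theta$. The open sets $\{\ell_{u,\vp}>r\}$, which
do not depend on $T$, cover $K$. Some finite number $N$ of them suffice, so
$\dP_\theta(V_T\in K)\leq Ne^{-rT}$. Let $T\to\infty$ and then
$r\uparrow\inf_K\cJ_\theta$.

\smallskip
\emph{Lower bound.} Let $G$ be open, let $(x,y)\in G$ with $y>0$, and let
$r>\cJ_\theta(x,y)$. Take $u=x$ and $\vp=(1+x^2)/(2y)$. By \eqref{SQUARES}, the open
set $U=G\cap\{\ell_{u,\vp}<r\}$ contains $(x,y)$, which is the limit of $V_T$ under
$\dQ_T$. Lemma \ref{L-PUSH} gives
$$
\dP_\theta(V_T\in G)\geq e^{-rT-\varepsilon_T}\,\dQ_T(V_T\in U)=e^{-rT}(1+o(1)).
$$
Let $T\to\infty$, then $r\downarrow\cJ_\theta(x,y)$, and optimize over $(x,y)$.

\smallskip
\emph{The full LDP for $\theta<0$.} In this case
$$
\ell_{0,-\theta/2}(x,y)=\frac{|\theta|}{4}(x^2-1)+\frac{3\theta^2}{8}y,
$$
so $K_r=\{y\geq0,\ \ell_{0,-\theta/2}\leq r\}$ is compact. It contains the closed set
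$\{\cJ_\theta\leq r\}$, hence $\cJ_\theta$ is good. For closed $F$, \eqref{MARKOV}
gives $\dP_\theta(V_T\in F)\leq\dP_\theta(V_T\in F\cap K_r)+e^{-rT}$. Apply the upper
bound to $F\cap K_r$ and let $r\to\infty$. \qed

\subsection*{Proof of Theorem \ref{T-MLE}}
The two expressions in \eqref{RATEI} have the same limit at $z_\theta$. Hence
$I_\theta$ is continuous on $\dR\setminus\{\theta\}$. It is positive there and tends
to $+\infty$ at $\pm\infty$. So it is a good rate function, bounded away from zero
outside any neighborhood of $\theta$. We claim that
\begin{equation}
\label{INF}
I_\theta(z)=\inf\bigl\{\cJ_\theta(x,y):\ y>0,\ f(x,y)=z\bigr\}
\qquad\text{for } z\neq\theta.
\end{equation}
Indeed, the constraint reads $x^2=1+2yz$, and under it
$$
\cJ_\theta(x,y)=z+\frac1{2y}+\frac{(z-\theta)^2y}{2}.
$$
This function of $y>0$ decreases until $y=1/|z-\theta|$, where it reaches its minimum
$z+|z-\theta|$. That point satisfies $1+2yz\geq0$ exactly when
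$|z-\theta|+2z=\max(3z-\theta,z+\theta)$ is nonnegative, that is, when
$z\geq z_\theta$. Otherwise $z<0$, and the best admissible value of $y$ is the largest
one, $y=-1/(2z)$, which gives $-(z-\theta)^2/(4z)$. This proves \eqref{INF}.

\smallskip
\emph{Upper bound.} Let $F\subset\dR$ be closed and nonempty. The bound is trivial if
$\theta\in F$, so assume that $F$ is at distance $\delta>0$ from $\theta$. For $R>0$,
let $K$ be the closure of
$$
\bigl\{(x,y):\ y>0,\ \ f(x,y)\in F,\ \ y\,|f(x,y)-\theta|\leq R\bigr\}.
$$
On this set $y\leq R/\delta$ and $|x^2-1-2\theta y|\leq2R$, so $K$ is compact. At a
point of $K$, either $y=0$ and $\cJ_\theta=+\infty$, or $y>0$ and $f(x,y)\in F$ by
continuity. Hence $\inf_K\cJ_\theta\geq\inf_FI_\theta$ by \eqref{INF}. If
$\wh\theta_T\in F$ and $V_T\notin K$, then $|M_T|>RT$. Lemma \ref{L-TIGHT} and
Markov's inequality thus give
$$
\dP_\theta(\wh\theta_T\in F)\leq\dP_\theta(V_T\in K)+2e^{-\delta RT/2}.
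$$
By Theorem \ref{T-COUPLE},
$$
\limsup_{T\to\infty}\frac1T\log\dP_\theta(\wh\theta_T\in F)
\leq-\min\Bigl(\inf_FI_\theta,\frac{\delta R}{2}\Bigr),
$$
and we let $R\to\infty$.

\smallskip
\emph{Lower bound.} Let $G\subset\dR$ be open. If $\theta\in G$, the upper bound for
$\dR\setminus G$ shows that $\dP_\theta(\wh\theta_T\in G)\to1$, which suffices. If
$\theta\notin G$, apply Theorem \ref{T-COUPLE} to the open set
$\{y>0,\ f(x,y)\in G\}$. By \eqref{INF}, the infimum of $\cJ_\theta$ over this set is
$\inf_GI_\theta$. \qed

\section{Proofs of the concentration inequalities.}

\subsection*{Proof of Theorem \ref{T-CI}}
We follow the H\"older argument of \cite{BR16}, treating both tails and all $\theta$
together. Let $A=\{|\wh\theta_T-\theta|\geq x\}$ and define $p>1$ by
$(p-1)x^2=\vp^2-\theta^2$. On $A$ we have $x^2S_T\leq x|M_T|$, so
$\dE_\theta[e^{x^2S_T/2}\ind_A]\leq2$ by Lemma \ref{L-TIGHT}. H\"older's inequality,
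applied to
$$
\ind_A=\bigl(e^{x^2S_T/2}\ind_A\bigr)^{1-1/p}\bigl(e^{-(p-1)x^2S_T/2}\bigr)^{1/p},
$$
yields
\begin{equation}
\label{HOLDER}
\dP_\theta(A)\leq2^{1-1/p}
\Bigl(\dE_\theta\bigl[e^{-(\vp^2-\theta^2)S_T/2}\bigr]\Bigr)^{1/p}.
\end{equation}
Under $\dP_\vp$, the variable $X_T$ is centered Gaussian with variance
$(e^{2\vp T}-1)/(2\vp)$. By \eqref{LR}, and since $\vp>|\theta|$,
\begin{align*}
\dE_\theta\bigl[e^{-(\vp^2-\theta^2)S_T/2}\bigr]
&=\dE_\vp\bigl[e^{-(\vp-\theta)(X_T^2-T)/2}\bigr]\\
&=e^{(\vp-\theta)T/2}
\Bigl(\frac{\vp+\theta}{2\vp}+\frac{\vp-\theta}{2\vp}\,e^{2\vp T}\Bigr)^{-1/2}\\
&\leq\Bigl(\frac{2\vp}{\vp-\theta}\Bigr)^{1/2}e^{-(\vp+\theta)T/2}.
\end{align*}
Inserting this in \eqref{HOLDER}, with $1/p=x^2/(x^2+\vp^2-\theta^2)$, gives
\eqref{CI}. \qed

\subsection*{Proof of Corollary \ref{C-CI}}
Take $\vp=x-\theta$ in \eqref{CI}. Then $\vp+\theta=x$ and
$x^2+\vp^2-\theta^2=2x(x-\theta)$. The logarithm is positive because $\theta\leq0$,
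so it may be discarded. \qed

\begin{thebibliography}{9}

\bibitem{BCS12}
{\sc Bercu, B., Coutin, L., and Savy, N.}
Sharp large deviations for the non-stationary Ornstein-Uhlenbeck process.
{\em Stochastic Process. Appl. 122} (2012), 3393--3424.

\bibitem{BR15}
{\sc Bercu, B., and Richou, A.}
Large deviations for the Ornstein-Uhlenbeck process with shift.
{\em Adv. in Appl. Probab. 47} (2015), 880--901.

\bibitem{BR16}
{\sc Bercu, B., and Richou, A.}
Large deviations and concentration inequalities for the Ornstein-Uhlenbeck process
without tears. arXiv:1602.02092 (2016).

\bibitem{CETT05}
{\sc Costeniuc, M., Ellis, R. S., Touchette, H., and Turkington, B.}
The generalized canonical ensemble and its universal equivalence with the
microcanonical ensemble. {\em J. Stat. Phys. 119} (2005), 1283--1329.

\bibitem{DP99}
{\sc de la Pe\~na, V. H.}
A general class of exponential inequalities for martingales and ratios.
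{\em Ann. Probab. 27} (1999), 537--564.

\bibitem{DZ98}
{\sc Dembo, A., and Zeitouni, O.}
{\em Large deviations techniques and applications}, second ed.
Springer, New York, 1998.

\bibitem{FP99}
{\sc Florens-Landais, D., and Pham, H.}
Large deviations in estimation of an Ornstein-Uhlenbeck model.
{\em J. Appl. Probab. 36} (1999), 60--77.

\bibitem{LS01}
{\sc Liptser, R. S., and Shiryaev, A. N.}
{\em Statistics of random processes I. General theory}, second ed.
Springer, Berlin, 2001.

\bibitem{ZL20}
{\sc Zhao, S., and Liu, Q.}
A large deviation result for maximum likelihood estimator of non-homogeneous
Ornstein-Uhlenbeck processes. {\em Statist. Probab. Lett.} (2020).

\end{thebibliography}

\end{document}
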